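# Partial Algorithmic Monoculture: Sharp Welfare Bounds and the Effect of Shared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that screen candidates with related models make related mistakes. The welfare theory of algorithmic monoculture has concentrated on identical and independent evaluators. We analyze the range between them in finite markets with Gaussian errors. For any nonsingular error covariance, a stable matching hires at least as well as its noisiest evaluator and no better than the minimum-variance convex ensemble of its evaluators. Both benchmarks are sharp. We then ask whether sharing more error always lowers welfare. For two equally accurate firms hiring in turn, it does. For three or more firms it need not: every correlation strictly between zero and one beats independence in some market. When candidate values are independent draws from a log-concave density, however, welfare strictly decreases in the shared variance for any number of firms, any capacities, and any individual accuracies.

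## 1 Introduction

Employers, lenders, and admissions offices increasingly rank the same applicants with learned models. Kleinberg and Raghavan (2021) showed that this can lower the quality of those selected: two firms using one accurate algorithm may hire worse candidates than two firms using noisier, independent evaluators.

Deployed models are rarely identical or independent. They share data, features, and pretrained components, and their errors are partly correlated (Bommasani et al., 2022; Kim et al., 2025). Kleinberg and Raghavan leave open both the analysis of larger markets and the role of such shared components. We study two precise versions of that problem. Which single evaluators are guaranteed to perform better, or worse, than a market of correlated ones? And, with each firm's accuracy fixed, does welfare fall as more error is shared?

Standard Gaussian comparison does not answer either question. Slepian's inequality says that correlation makes a candidate more likely to fall below a fixed vector of cutoffs. A market hires a fixed number of candidates, so its cutoffs move in response. Welfare depends on whose chances improve after that adjustment.

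We answer both questions for Gaussian errors. Theorem 2 gives the two sharp benchmarks. For $k$ firms with error variance $\sigma^2$ and pairwise correlation $\rho$, a shared evaluator with noise level $s$ does at least as well in every market exactly when

$$s\le\sigma\sqrt{\rho+(1-\rho)/k},$$

and does no better in any market exactly when $s\ge\sigma$. Corollary 4 determines the effect of correlation for two firms, including firms of unequal accuracy. Theorem 5 shows that a third firm can reverse the effect. Theorem 7 restores monotonicity for every number of firms when values are log-concave, which covers uniform and Gaussian values.

## 2 Related Work

Kleinberg and Raghavan (2021) is the closest work. They prove their two-firm paradox for Mallows rankings, and for Gaussian and Laplace noise with three candidates. Peng and Garg (2024) compare identical and independent evaluations with a continuum of applicants. Kleinberg, Sinanaj, and Tardos (2026) bound the price of anarchy when firms choose among sources of advice. Hedden and Raghavan (2026) compare independent evaluation with a monoculture that averages the firms' scores. Castera, Loiseau, and Pradelski (2022) vary score correlation in a continuum model and study which choices applicants receive. Our outcome is the true quality of those hired, and our markets are finite.

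The proofs use several classical ideas. Differentiation along a Gaussian covariance path goes back to Plackett (1954) and Slepian (1962). Our coupling is a form of the total-hazard construction from reliability theory (Norros, 1986), combined with Ehrhard's (1983) inequality. The reduction from finite samples to fixed population quantiles uses Tukey's (1947) statistically equivalent blocks.

## 3 Setup

There are $n$ candidates with values $x_1,\dots,x_n$ and $k\ge2$ firms. Firm $p$ has capacity $m_p\ge1$, and $m=\sum_pm_p<n$. It ranks candidates by the scores

$$X_{ip}=x_i+e_{ip},\qquad e_1,\dots,e_n\ \text{i.i.d. }N(0,\Sigma).$$

We write $\sigma_p^2=\Sigma_{pp}>0$. Values are fixed unless stated otherwise. Each candidate has a fixed strict preference order over firms, and every pairing is acceptable.

All stable matchings hire the same set $H$ of $m$ candidates, and firm-proposing deferred acceptance finds one (Gale and Shapley, 1962; Gale and Sotomayor, 1985). For a nondecreasing utility $u$, welfare is

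$$W_u(\Sigma)=\mathbb E\sum_{i\in H}u(x_i).$$

A market is *serial* if firms $1,\dots,k$ take turns, each hiring its $m_p$ highest-scoring remaining candidates. This is the stable matching when all candidates rank the firms in that order. The hiring model of Kleinberg and Raghavan is the serial market with unit capacities and a random order, on which we may condition.

A *monoculture* with noise level $s>0$ hires the set $H_s$ of the $m$ candidates with the largest $x_i+sZ_i$, where the $Z_i$ are independent standard normals. Its welfare is $M_u(s)$. We drop the subscript when $u(x)=x$.

To vary shared error while holding accuracy fixed, let $\Sigma_t$ have diagonal entries $\sigma_p^2$ and all other entries $t$, where $0\le t\le\min_p\sigma_p^2$. Equivalently,

$$e_{ip}=\sqrt t\,\zeta_i+\sqrt{\sigma_p^2-t}\;\xi_{ip} \tag{1}$$

with independent standard normals $\zeta_i,\xi_{ip}$. For unit variances, $t$ is the correlation $\rho$.

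Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\varphi,\Phi$ are the standard normal density and distribution function. Proofs appear in Appendix A.

## 4 Welfare Under Correlated Evaluation

### 4.1 Two sharp benchmarks

For positive definite $\Sigma$, define

$$\sigma_{\max}=\max_p\sigma_p,\qquad \sigma_*^2=\min_{w\ge0,\ \mathbf 1^\top w=1}w^\top\Sigma w.$$

A candidate of value $x$ facing cutoffs $c\in\mathbb R^k$ is rejected by every firm with probability $\Phi(\psi_c(x))$, where

$$\psi_c(x)=\Phi^{-1}\big(\mathbb P(x\mathbf 1+e\le c)\big).$$

For a single evaluator with noise level $s$, this function has slope $-1/s$. Its slope therefore measures the effective accuracy of the market.

**Lemma 1 (Effective accuracy).** *For every $c\in\mathbb R^k$, the ratio $\psi_c(x)/x$ tends to $-1/\sigma_{\max}$ as $x\to-\infty$ and to $-1/\sigma_*$ as $x\to+\infty$. For $x\le x'$,*

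$$\frac{x'-x}{\sigma_{\max}}\le\psi_c(x)-\psi_c(x')\le\frac{x'-x}{\sigma_*}.$$

Actual cutoffs depend on every candidate's scores. A coupling lets us apply the lemma despite this dependence.

**Theorem 2 (Sharp welfare bounds).** *Fix a positive definite $\Sigma$.*

1. *If $s\ge\sigma_{\max}$, then $W_u(\Sigma)\ge M_u(s)$ for all values, capacities, preferences, and nondecreasing $u$.*
2. *If $s\le\sigma_*$, then $W_u(\Sigma)\le M_u(s)$ in the same generality.*
3. *For each $s<\sigma_{\max}$, some serial market has $W(\Sigma)<M(s)$. For each $s>\sigma_*$, some serial market has $W(\Sigma)>M(s)$.*

The constraint $w\ge0$ matters. A central planner can sometimes cancel shared error by giving an evaluator negative weight. A stable matching cannot obtain that benefit.

### 4.2 Correlation with the last firm

In a serial market, write $e=(e',e_k)$ and let $b=\operatorname{Cov}(e',e_k)/\sigma_k^2\in\mathbb R^{k-1}$. When $b=\mathbf 1$, every earlier score equals the last firm's score plus noise independent of it.

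**Theorem 3 (Last-firm monotonicity).** *In a serial market, fix $\operatorname{Cov}(e')$ and $\sigma_k$. For every nondecreasing $u$, welfare is nonincreasing as $b$ moves along a straight line toward $\mathbf 1$, as long as $\Sigma$ remains positive definite.*

For two firms with error correlation $\rho$, we have $b=\rho\sigma_1/\sigma_2$, and the theorem covers every change in $\rho$.

**Corollary 4 (Two firms).** *Consider a serial market with two firms and arbitrary capacities. Let $u$ be nondecreasing, with the $u(x_i)$ not all equal. Welfare is strictly decreasing in $\rho$ on $[-1,\min\{1,\sigma_2/\sigma_1\}]$. If $\sigma_2<\sigma_1$, it is strictly increasing on $[\sigma_2/\sigma_1,1]$.*

When the less accurate firm moves first, the worst correlation is thus an interior one. It is the correlation at which the first evaluator is a noisy copy of the second.

### 4.3 What a third firm changes

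For equally accurate firms, Theorem 2 shows that identical errors give the lowest welfare. Independent errors need not give the highest.

**Theorem 5 (Shared error can help).** *For every $k\ge3$ and $\varepsilon\in(0,1/2)$, there is a serial market with unit capacities and unit error variances such that*

$$W(\Sigma_\rho)>W(\Sigma_0)\qquad\text{for all }\rho\in[\varepsilon,1-\varepsilon].$$

The three-firm market contains two stars and two large crowds of weak candidates. Correlation makes the second firm more likely to overlook the star that the first firm left behind. This costs almost nothing, because the third firm hires that star. The oversight is also more likely when the second firm's best weak candidate scores unusually well, and such a candidate tends to come from the better crowd. The one weak hire therefore improves on average.

Combining Corollary 4 and Theorem 5, welfare in equally accurate serial markets decreases in correlation for all value profiles if and only if $k=2$.

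### 4.4 Log-concave values

The reversal uses widely separated groups of candidates. A standard shape condition rules it out.

**Assumption 6 (Log-concave values).** The values are i.i.d. with a log-concave density and are independent of the errors. The utility $u$ is nondecreasing, and $u(x_1)$ is integrable and not almost surely constant.

**Theorem 7 (Shared error lowers welfare).** *Under Assumption 6, in every serial market, $W_u(\Sigma_t)$ is strictly decreasing on $0\le t\le\min_p\sigma_p^2$. This holds for all $n$, $k$, capacities, and noise levels $\sigma_1,\dots,\sigma_k$.*

Raising $t$ increases the overlap between the candidates acceptable to each pair of firms, and cutoffs must move to keep all positions filled. The proof shows that each pair's added overlap can be divided between its two firms, in nonnegative shares that account exactly for the cutoff changes. The welfare loss then becomes a sum of covariances between increasing functions.

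### 4.5 From hiring to shortlisting

In a *cascade*, evaluator $p$ discards the $m_p$ lowest-scoring remaining candidates, and performance is the total utility of the survivors. The shortlist-and-pick model of Donahue, Gollapudi, and Kollias (2024) has two stages and one survivor.

The discarded candidates are the hires of a serial market with negated scores. With the nondecreasing function $\tilde u(v)=-u(-v)$, the survivors' utility is $\sum_iu(x_i)+\sum_{i\text{ discarded}}\tilde u(-x_i)$. Negation preserves $\Sigma$ and log-concavity, so all the preceding welfare comparisons also hold for cascades.

## 5 Conclusion and Implications

A market of correlated Gaussian evaluators performs between its noisiest member and its best convex ensemble, and neither benchmark can be improved. In serial hiring, replacing private error by common error lowers welfare for two firms, and for any number of firms facing log-concave values. With three or more firms and unrestricted values, it can raise welfare. Measured error correlation is therefore evidence of welfare loss only together with information about the market.

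## Limitations

Errors are Gaussian and independent across candidates. Firms rank by their own scores, draw no inference from a candidate's availability, and do not choose their evaluators strategically. Theorem 2 covers all stable matchings, whereas the monotonicity results cover serial markets. The sharpness examples use large capacities. The gain in Theorem 5 is very small and needs a very large candidate pool, so it refutes general monotonicity without establishing a practical benefit. Log-concavity is shown to be sufficient, and we do not claim it is necessary.

## Ethics Statement

Welfare here measures only the quality of those selected. It does not measure fairness or the harm of repeated rejection to individual applicants.

## A Proofs

We use three published facts.

- **Plackett.** If $F$ is a nondegenerate Gaussian distribution function, its derivative with respect to the covariance $\Sigma_{pq}=\Sigma_{qp}$, $p\ne q$, is $\partial^2F/\partial c_p\partial c_q$.
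- **Ehrhard.** For standard Gaussian measure $\gamma$, convex sets $A,B$, and $\lambda\in[0,1]$, we have $\Phi^{-1}(\gamma(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B))$.
- **Prékopa.** Convolutions of log-concave densities are log-concave. So are Gaussian distribution functions.

Serial welfare is continuous in $\Sigma$, including at singular matrices with positive diagonal. To see this, realize the errors as $\Sigma^{1/2}$ times fixed standard normal vectors. Ties within a firm have probability zero, so dominated convergence applies. It therefore suffices to prove monotonicity in the interior of each parameter interval.

### Proof of Lemma 1

Ehrhard's inequality, applied to the sets $\{z:\Sigma^{1/2}z\le c-x\mathbf 1\}$, shows that $\psi_c$ is concave. The chord slopes of a concave function lie between its asymptotic slopes, so only the two limits need proof. We use $\Phi^{-1}(a)\sim-\sqrt{2\log(1/a)}$ as $a\to0$.

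The probability that some score exceeds its cutoff lies between $\max_p\Phi((x-c_p)/\sigma_p)$ and $k$ times this quantity. As $x\to-\infty$, its logarithm is asymptotic to $-x^2/(2\sigma_{\max}^2)$. This gives the first limit.

Let $w$ attain $\sigma_*^2$, and put $Y=w^\top e$. Since $w\ge0$,

$$\mathbb P(x\mathbf 1+e\le c)\le\mathbb P(Y\le w^\top c-x)=\Phi\big((w^\top c-x)/\sigma_*\big).$$

Optimality of $w$ on the simplex gives $v:=\Sigma w/\sigma_*^2\ge\mathbf 1$. Write $e=vY+e^\perp$, where $e^\perp$ is independent of $Y$. Choose $R\ge\|c\|_\infty$ with $\mathbb P(\|e^\perp\|_\infty\le R)\ge1/2$. For $x>0$, the conditions $Y\le-x-2R$ and $\|e^\perp\|_\infty\le R$ imply $x\mathbf 1+e\le c$. Hence

$$\mathbb P(x\mathbf 1+e\le c)\ge\tfrac12\Phi\big(-(x+2R)/\sigma_*\big).$$

The last two bounds give the second limit. ∎

### Proof of Theorem 2

**The coupling.** Run firm-proposing deferred acceptance with cutoffs that start at $+\infty$. The lowest-indexed firm with a vacancy lowers its cutoff continuously and makes an offer whenever it meets a score. Each candidate keeps the best offer received. A candidate who has been approached always holds an offer, so the process ends when the $m$th distinct candidate is approached. The approached candidates form $H$.

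Reveal a candidate's whole score vector at their first offer, and let $F_i(c)=\mathbb P(X_i\le c)$. Given the revealed history, the path that the cutoffs follow until they meet a new candidate is deterministic. Along that path every $F_i$ decreases continuously, and it would tend to zero if no new candidate were met.

By induction over first offers, the unapproached candidates are conditionally independent, with $X_i$ conditioned to lie below the current cutoffs $c$. Candidate $i$ therefore remains below a later point $\tilde c$ of the path with probability $F_i(\tilde c)/F_i(c)$, independently of the others.

We can generate the same process from independent standard normals $Z_i$. Declare $i$ to be met when $F_i(c)$ falls to $\Phi(Z_i)$. If firm $p$ is active at that moment, draw $X_i$ from its law given $X_{ip}=c_p$ and $X_{iq}<c_q$ for $q\ne p$. Given this history, the variables $\Phi(Z_i)$ of unapproached candidates are independent and uniform on $(0,F_i(c))$. The transition probabilities thus agree with those above, and $H$ has the correct law.

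At the final cutoffs $c$, which are finite,

$$H=\{i:Z_i\ge\psi_c(x_i)\}.$$

Construct $H_s$ from the same $Z_i$. For $i\in H\setminus H_s$ and $j\in H_s\setminus H$,

$$x_j-x_i\ge s(Z_i-Z_j)>s\big(\psi_c(x_i)-\psi_c(x_j)\big). \tag{2}$$

If $s\ge\sigma_{\max}$ and $x_j\ge x_i$, Lemma 1 makes the right side of (2) at least $x_j-x_i$, a contradiction. Hence $x_i>x_j$ for every such pair. If $s\le\sigma_*$ and $x_j\le x_i$, the lemma gives the same contradiction, so $x_j>x_i$ for every such pair. Since $|H|=|H_s|$, parts 1 and 2 follow.

**Sharpness.** Take a serial market with all capacities equal to $L$. Let $2kL$ candidates have value $0$ and one special candidate have value $x$. The special candidate is rejected exactly when their scores lie below the cutoffs of the market without them. Here a cutoff is the score of a firm's last hire.

Each such cutoff is at most the $L$th largest of $2kL$ independent $N(0,\sigma_p^2)$ scores. Fix $R>\sigma_{\max}\Phi^{-1}(1-1/(2k))$. As $L\to\infty$, all cutoffs are at most $R$ with probability tending to one. The limit superior of the rejection probability is therefore at most $\Phi(\psi_{R\mathbf 1}(x))$. In the monoculture, the cutoff tends to the median $0$, and the rejection probability tends to $\Phi(-x/s)$.

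If $s>\sigma_*$, Lemma 1 gives $\psi_{R\mathbf 1}(x)<-x/s$ for large positive $x$. For large $L$, the market hires this valuable candidate more often, so $W(\Sigma)>M(s)$. If $s<\sigma_{\max}$, the same inequality holds for sufficiently negative $x$. The market then hires a harmful candidate more often, so $W(\Sigma)<M(s)$. ∎

### Proofs of Theorem 3 and Corollary 4

Move $b$ with velocity $\dot b=\mathbf 1-b$, so that $\dot\Sigma_{pk}=\sigma_k^2(1-b_p)$ for $p<k$. Write $u_i=u(x_i)$. Welfare is the integral of a bounded function against a product of Gaussian densities. Its derivative is a sum of $n$ terms, each differentiating one candidate's density.

Fix all scores except those of $i$, and run the market without $i$. Let $c=(c',c_k)$ be its cutoffs and $d$ the last hire of firm $k$. Write $X_i=(X_i',X_{ik})$. If $X_i'\not\le c'$, an earlier firm hires $i$, and $X_{ik}$ is irrelevant. Otherwise $i$ replaces $d$ exactly when $X_{ik}>c_k$. Total utility is consequently a function of $X_i'$ minus

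$$(u_i-u_d)\,1\{X_i\le c\}.$$

The law of $X_i'$ does not depend on $b$, so only this last term contributes to the derivative.

Let $g_i$ be the density of $X_{ik}$, and let $G$ be the distribution function of $e'-be_k$, which is independent of $e_k$. Put

$$Q_c(x)=G\big(c'-bc_k-(\mathbf 1-b)x\big).$$

Then $\partial_{c_k}\mathbb P(X_i\le c)=g_i(c_k)Q_c(x_i)$. By Plackett's identity, the derivative of $\mathbb P(X_i\le c)$ along our path is $-\sigma_k^2g_i(c_k)Q_c'(x_i)$. Thus

$$\dot W_u=\sigma_k^2\sum_{i\ne j}(u_i-u_j)\,\mathbb E\big[g_i(c_k)Q_c'(x_i)1\{d=j\}\big], \tag{3}$$

where $c$ and $d$ refer to the market without $i$.

To pair the terms $(i,j)$ and $(j,i)$, remove both candidates and run the first $k-1$ firms. Let $c'$ be their cutoffs. Let $I$ be the interval of numbers exceeded by exactly $m_k-1$ of the remaining candidates' scores at firm $k$. It has positive length almost surely, because $n>m$.

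In the market without $i$, we have $d=j$ exactly when $X_j'<c'$ and $X_{jk}\in I$. The cutoffs are then $(c',X_{jk})$. Writing $Q=Q_{(c',y)}$, the expectation in (3) equals

$$\mathbb E\int_I g_i(y)g_j(y)Q'(x_i)Q(x_j)\,dy.$$

Adding the two orders of each pair gives

$$\dot W_u=\sigma_k^2\sum_{i<j}(u_i-u_j)\,\mathbb E\int_I g_i(y)g_j(y)Q(x_i)Q(x_j)\big[(\log Q)'(x_i)-(\log Q)'(x_j)\big]dy.$$

The function $Q$ is log-concave and $u$ is nondecreasing, so every summand is nonpositive. This proves Theorem 3.

If $k=2$ and $b\ne1$, then $Q$ is $\Phi$ composed with a nonconstant affine map and is strictly log-concave. Every pair with $u_i\ne u_j$ contributes a negative term. Since $b=\rho\sigma_1/\sigma_2$, Corollary 4 follows. ∎

### Proof of Theorem 5

First let $k=3$. For large $g$, put $K=g^2$. Take two *stars* of value $g$ and two *crowds*. Crowd $j\in\{1,2\}$ has $N_j=\lceil1/\Phi(-jK)\rceil$ members of value $-jK$.

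Call a quantity *negligible* if it is $O(e^{-(1/2+\eta)g^2})$ for some $\eta=\eta(\varepsilon)>0$. All estimates are uniform over $\rho\in\{0\}\cup[\varepsilon,1-\varepsilon]$. Values are $O(g^2)$, so events of negligible probability have a negligible effect on welfare.

**Step 1: the best crowd member.** For one firm, let $S$ be the highest crowd score, let $V$ be the value of its owner, and put $T=KS$ and $\mu=\mathbb EV$. For $a,\delta\ge0$, comparison of densities gives

$$\Phi(-a-\delta)\le e^{-a\delta}\Phi(-a),\qquad \Phi(-a+\delta)\ge e^{a\delta-\delta^2/2}\Phi(-a).$$

Since $1\le N_j\Phi(-jK)\le2$, it follows that

$$\mathbb P(T>z)\le4e^{-z}\quad(z\ge0),\qquad \mathbb P(T\le-z)\le\exp(-e^{z/2})\quad(0\le z\le K^2). \tag{4}$$

In particular, $|S|\ge1$ has negligible probability.

Define $\Gamma=\mathbb E[(V-\mu)\Phi(S-g)]$. Let $J$ indicate that the best crowd member belongs to crowd 1, so that $V=-2K+KJ$. Then

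$$\frac{\Gamma}{\varphi(g)}=\operatorname{Cov}\Big(J,\ \int_0^Te^{z/g-z^2/(2K^2)}dz\Big). \tag{5}$$

Because $N_j\Phi(-jK-z/K)\to e^{-jz}$, the two crowd maxima, multiplied by $K$, converge in law to independent variables with distribution functions $\exp(-e^{-jz})$. Hence $(J,T)$ converges in law to a pair $(J_\infty,T_\infty)$ satisfying

$$\mathbb P(J_\infty=1\mid T_\infty=z)=\frac{e^{-z}}{e^{-z}+2e^{-2z}}.$$

This is strictly increasing in $z$, so $\kappa:=\operatorname{Cov}(J_\infty,T_\infty)>0$.

As a function of $T$, the integral in (5) converges locally uniformly to $T$. Its absolute value is at most $Te^{T/g}$ for $T\ge0$ and at most $\min\{|T|,g\}$ for $T<0$. By (4) it is uniformly integrable. Therefore

$$\Gamma=(\kappa+o(1))\varphi(g). \tag{6}$$

**Step 2: decoupling the crowd.** Call a score *visible* if it exceeds $-1$. By bounding the sum of two errors, a member of crowd $j$ is visible at two given firms with probability at most

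$$\delta_j=\exp\big(-(jK-1)^2/(2-\varepsilon)\big).$$

This bound also holds for independent scores.

Consider that member's vector $(\max\{X_{ip},-1\})_{p\le3}$ under correlated and under independent errors. The two laws have the same marginals, and each gives mass at most $3\delta_j$ to having several visible coordinates. Under either law, the part where only coordinate $p$ is visible differs from the visible part of the $p$th marginal by mass at most $2\delta_j$. Their total variation distance is therefore $O(\delta_j)$.

Since $\log N_j=j^2K^2/2+O(\log K)$, the sum $\sum_jN_j\delta_j$ is negligible. We may thus couple the crowd with one whose scores are independent across firms, independently of the stars. Outside an event of negligible probability, all visible scores agree, every firm sees a visible member, and no member is visible twice.

Up to negligible error, each firm $p$ then chooses between the remaining stars and a private option with score $S_p$ and value $V_p$. The pairs $(S_p,V_p)$ are independent copies of $(S,V)$ and are independent of the stars.

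**Step 3: welfare.** Say that firm $p$ *misses* star $i$ if $X_{ip}<S_p$, whether or not the star is still available. Any two distinct star scores are both below $1$ with probability at most $\exp(-(g-1)^2/(2-\varepsilon))$. Thus two or more misses have negligible probability.

With at most one miss, firm 1 hires the star it scores higher. Let $D$ be the event that firm 2 misses the other star. Off $D$, firm 2 hires that star and firm 3 hires its option. On $D$, firm 2 hires its option and firm 3 hires the star. Since $V_3$ is independent of $D$,

$$W(\Sigma_\rho)=2g+\mu+\mathbb E[(V_2-\mu)1_D]+\text{negligible}. \tag{7}$$

For $\rho=0$, the remaining star's score at firm 2 is an independent $N(g,1)$ variable. The expectation in (7) equals $\Gamma$.

For $\rho\ge\varepsilon$, let $D'$ be the event that firm 2 misses the star preferred by firm 1. Labeling the stars 1 and 2,

$$1_D=1\{X_{12}<S_2\}+1\{X_{22}<S_2\}-1_{D'}.$$

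If $e_{11}>e_{21}$ and $X_{12}<1$, then $-e_{12}+\frac\rho2(e_{11}-e_{21})>g-1$. The left side is centered Gaussian with variance $1-\rho^2/2$. Hence

$$\mathbb P(D')\le\mathbb P(S>1)+2\exp\big(-(g-1)^2/(2-\varepsilon^2)\big),$$

which is negligible. The expectation in (7) is therefore $2\Gamma$ up to negligible error. By (6),

$$W(\Sigma_\rho)-W(\Sigma_0)=(\kappa+o(1))\varphi(g)>0$$

for large $g$, uniformly over $\rho\in[\varepsilon,1-\varepsilon]$.

For $k>3$, fix such a $g$ and add $k-3$ candidates of value $\Lambda$. As $\Lambda\to\infty$, the first $k-3$ firms hire them except with probability $e^{-\Omega(\Lambda^2)}$. Welfare minus $(k-3)\Lambda$ converges to the three-firm welfare, uniformly in $\rho$. ∎

### Proof of Theorem 7

**Step 1: reduction to fixed quantiles.** Let $(x,X)$ denote a random candidate's value and scores, and put

$$F_j(c_1,\dots,c_j;t)=\mathbb P(X_1\le c_1,\dots,X_j\le c_j).$$

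Let $C_j$ be the score of firm $j$'s last hire. Set $B_0=1$ and $B_j=F_j(C_1,\dots,C_j;t)$.

By induction on $j$, given the identities and scores of the first $j$ firms' hires, the remaining candidates are i.i.d. with the law of $(x,X)$ conditioned on $X_p\le C_p$ for $p\le j$. By the probability integral transform, $B_{j+1}/B_j$ is conditionally distributed as the $m_{j+1}$th largest of $n-m_1-\dots-m_j$ independent uniforms. The law of $B=(B_1,\dots,B_k)$ therefore does not depend on $t$.

For fixed $B$ and $0<t<\min_p\sigma_p^2$, the equations

$$F_j(c_1,\dots,c_j;t)=B_j,\qquad j=1,\dots,k, \tag{8}$$

determine the cutoffs successively. They are smooth in $t$ because $\partial F_j/\partial c_j>0$. Subtracting the utility of the $n-m$ rejected candidates gives

$$W_u(\Sigma_t)=n\,\mathbb Eu(x)-(n-m)\,\mathbb E\Big[\frac{R_B(t)}{B_k}\Big],\qquad R_B(t)=\mathbb E\big[u(x)1\{X\le c(t)\}\big].$$

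It suffices to prove $R_B'(t)>0$ for every fixed $B$.

**Step 2: the derivative.** Use (1), and put $y=x+\sqrt t\,\zeta$ and $\eta_p^2=\sigma_p^2-t$. The density $\pi$ of $y$ is smooth, positive, and log-concave. Given $y$, the scores are independent of each other and of $x$. Define

$$h_p(y)=\Phi\Big(\frac{c_p-y}{\eta_p}\Big),\qquad r_p=-\frac{h_p'}{h_p},\qquad \langle f\rangle_j=\mathbb E\Big[f(y)\prod_{p\le j}h_p(y)\Big].$$

Each $r_p$ is positive and strictly increasing, and $r_ph_p$ is bounded. The function $\bar u(y)=\mathbb E[u(x)\mid y]$ is also strictly increasing, since $\bar u'(y)=\operatorname{Cov}(u(x),x\mid y)/t>0$.

Let $a_p=-dc_p/dt$. We have $\partial_{c_p}F_j=\langle r_p\rangle_j$ and $\partial_{c_p}\partial_{c_q}F_j=\langle r_pr_q\rangle_j$ for $p\ne q$. Differentiating (8) with Plackett's identity gives

$$\sum_{p\le j}a_p\langle r_p\rangle_j=\sum_{p<q\le j}\langle r_pr_q\rangle_j,\qquad j=1,\dots,k. \tag{9}$$

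Applying the same identity conditionally on $x$ gives

$$R_B'(t)=\Big\langle\bar u\,\Big(\sum_{p<q}r_pr_q-\sum_pa_pr_p\Big)\Big\rangle_k. \tag{10}$$

**Step 3: dividing the overlaps.** For $p\le j$, define the probability law $\mathbb E_{p,j}f=\langle r_pf\rangle_j/\langle r_p\rangle_j$, with covariance $\operatorname{Cov}_{p,j}$. We construct numbers $\lambda_{pq}\in[0,1]$, $p\ne q$, satisfying $\lambda_{pq}+\lambda_{qp}=1$ and

$$a_p=\mathbb E_{p,j}[s_{p,j}],\qquad\text{where }s_{p,j}=\sum_{q\le j,\ q\ne p}\lambda_{pq}r_q, \tag{11}$$

for all $p\le j\le k$.

For $j=1$, equation (9) gives $a_1=0$, which is (11). Suppose the shares among the first $j$ firms have been chosen and (11) holds at stage $j$. Put $h=h_{j+1}$, and for $p\le j$ define

$$\lambda_{p,j+1}=\frac{-\operatorname{Cov}_{p,j}(h,s_{p,j})}{\mathbb E_{p,j}[-h']},\qquad \lambda_{j+1,p}=1-\lambda_{p,j+1}.$$

Since $h'<0$ and $s_{p,j}$ is nondecreasing, $\lambda_{p,j+1}\ge0$.

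For the upper bound, write the density of $\mathbb E_{p,j}$ as $e^{-U}$. Then

$$U'(y)=-(\log\pi)'(y)+\frac{y-c_p}{\eta_p^2}+\sum_{q\le j,\ q\ne p}r_q(y).$$

Log-concavity of $\pi$ and the bounds $\lambda_{pq}\le1$ show that $U'-s_{p,j}$ is nondecreasing. The density $e^{-U}$ is smooth, unimodal, and vanishes at infinity, while $h$ and $h'$ are bounded. Integration by parts therefore gives

$$\mathbb E_{p,j}[h']=\operatorname{Cov}_{p,j}(h,U')\le\operatorname{Cov}_{p,j}(h,s_{p,j}).$$

Hence $\lambda_{p,j+1}\le1$.

Using $hr_{j+1}=-h'$, we obtain for $p\le j$

$$\mathbb E_{p,j+1}[s_{p,j+1}]=\frac{\mathbb E_{p,j}[hs_{p,j}]+\lambda_{p,j+1}\mathbb E_{p,j}[-h']}{\mathbb E_{p,j}[h]}=\mathbb E_{p,j}[s_{p,j}]=a_p.$$

Finally, the shares of each pair sum to one, so

$$\sum_{p\le j+1}r_ps_{p,j+1}=\sum_{p<q\le j+1}r_pr_q.$$

Equation (9) at stage $j+1$ thus reads $\sum_{p\le j+1}\langle r_p(s_{p,j+1}-a_p)\rangle_{j+1}=0$. The first $j$ terms vanish, so the last does too. This proves (11) at stage $j+1$.

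**Step 4: the sign.** Substituting (11) into (10),

$$R_B'(t)=\sum_p\big\langle\bar u\,r_p(s_{p,k}-a_p)\big\rangle_k=\sum_p\langle r_p\rangle_k\operatorname{Cov}_{p,k}(\bar u,s_{p,k}).$$

Every covariance is nonnegative. Since $\lambda_{12}+\lambda_{21}=1$, at least one $s_{p,k}$ is strictly increasing, and its covariance with $\bar u$ is positive. Therefore $R_B'(t)>0$. ∎
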